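\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ups}{\upsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{CellCP: Kernel-Based Conditional Conformal Prediction\\ with a Uniformly Small Coverage Gap at Near-Optimal Cost}
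\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based conformal methods seek one prediction set that is calibrated in every neighborhood of a latent space. For SpeedCP, \citet{liu} bound the coverage gap around a center $w$ by a multiple of $\sqrt\lambda/p_\gamma(w)$, where $\lambda$ is the regularization parameter and $p_\gamma(w)$ is the local mass. This bound is vacuous where data are sparse. For the Gaussian kernel, we construct data-adaptive features that bring the gap of the same quantile regression below any prescribed $\eps$, at all centers simultaneously and for arbitrary exchangeable data. We then determine the cost of this guarantee, measured by the deviation from the oracle set, for every distribution of a $K$-dimensional embedding. Apart from an approximation error, our cost is $O(\log^K(n/\eps)\,\bE J/n)$, where $J$ counts the cells of a computable partition of the sample. Once $\eps$ is below a fixed power of $1/n$, every valid method costs at least a constant times $\bE J/n$. Up to logarithms, the optimal cost at a fixed bandwidth is $1/n$ on a cube but $n^{-2/(K+1)}$ on a ball. On the cube, a gap of $\exp(-n^b)$ is compatible with vanishing cost if and only if $b<1/K$.
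\end{abstract}

\section{Introduction}\label{sec:intro}

Conformal prediction turns a fitted model and calibration data $(X_i,Y_i)_{i\in[n]}$ into a set $\hat C(X_{n+1})$ that contains $Y_{n+1}$ with probability at least $1-\alpha$. This \textit{marginal coverage} is an average over the covariates, and it can hide poor coverage on a subpopulation. \textit{Conditional coverage} given a continuous $X_{n+1}$ would exclude such failures, but no informative method has it for all distributions \citep{vovk,barber}.

\citet{gibbs} interpolate between the two notions by asking for coverage after reweighting the covariates by any function in a chosen class. Their guarantee is exact for finite-dimensional classes, and has an error term for a reproducing kernel Hilbert space (RKHS). \citet{liu} introduce SpeedCP, which solves the RKHS problem by path following on a latent embedding $Z=\hat\pi(X)\in\bR^K$. Their default kernel is
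\[
\psi(z,w)=\exp(-\gamma\|z-w\|^2).
\]
To express local coverage, they draw a center $W'$ with density proportional to $\psi(Z_{n+1},\cdot)$ and study
\begin{equation}\label{eq:gap}
\Gap(w):=1-\alpha-\bP\big(Y_{n+1}\in\hat C(X_{n+1})\mid W'=w\big)
=\frac{\bE\big[\psi(Z_{n+1},w)\big(\One\{Y_{n+1}\notin\hat C(X_{n+1})\}-\alpha\big)\big]}{p_\gamma(w)},
\end{equation}
where $p_\gamma(w)=\bE\psi(Z_{n+1},w)$. The set does not depend on $W'$, and we take the last ratio as the definition of $\Gap(w)$ at every $w$. For i.i.d.\ data, their main coverage theorem (Theorem~2.5) expresses the gap through the fitted dual coefficients. Under a first moment condition on the score, their Lemma~C.13 then gives
\begin{equation}\label{eq:old}
|\Gap(w)|=O\big(\sqrt\lambda\,/\,p_\gamma(w)\big).
\end{equation}

The bound \eqref{eq:old} says nothing about neighborhoods of small mass. Moreover, it improves only as $\lambda\to0$, when the fit approaches interpolation and the sets may become uninformative. We therefore ask how small $\sup_w|\Gap(w)|$ can be made, and how much accuracy must be given up in return. Both parts of the question matter, since a coin flip between the empty set and the whole label space has no gap at all.

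\paragraph{Contributions.} We answer this question up to logarithmic factors.
\begin{itemize}
\item \textit{Algorithm:} We partition the embedded sample into $J$ cells and use cellwise polynomial features as the linear term of the SpeedCP regression. We call the resulting method CellCP. The features are computed in time polynomial in $n$ and $\log(1/\eps)$ for fixed $K$.
\item \textit{Coverage:} CellCP replaces \eqref{eq:old} by $\sup_{w\in\bR^K}|\Gap(w)|\le\eps$. This holds for every $n$, $\gamma$ and $\lambda$, under exchangeability and with no moment condition (Theorem~\ref{thm:cover}).
\item \textit{Optimality:} For every latent distribution, the cost of a sufficiently small gap is $\bE J/n$, within a factor of order $\log^K(n/\eps)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound applies to all valid methods, even those tailored to the true distribution. For a class of densities containing all log-concave ones, we express the cost as an integral, and show that requiring validity only for i.i.d.\ data saves at most logarithmic factors (Theorem~\ref{thm:cells}).
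\end{itemize}

\paragraph{Related Literature.}
The closest works are \citet{gibbs} and \citet{liu}. The dual program, its randomization and the exchangeability step of our coverage proof are due to the former, and the latent formulation \eqref{eq:gap} is due to the latter. The random center comes from randomly localized conformal prediction \citep{hore}. That method is valid given $W'$, but it builds its set from $W'$, so each center gets a different set. \citet{min} and \citet{conrad} bound the pointwise conditional coverage error of localized methods at nonparametric rates, assuming a smooth conditional law and a covariate density bounded below. \citet{bao} prove oracle inequalities for the mean squared coverage error with RKHS weights. These results do not give a distribution-free bound on \eqref{eq:gap} that is uniform in $w$. \citet{barber} obtain conservative coverage on sets of at least a given mass. Their lower bounds, and those of \citet{areces} for coverage given the calibration sample, are in terms of VC dimension.

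Our geometric tools have a separate history. Cellwise Taylor expansion of a Gaussian underlies the fast Gauss transform \citep{greengard}. Recent work on softmax attention studies low-rank approximation of normalized exponential weights in $\ell_1$ \citep{sui}, and combines convex geometry with polynomial approximation at arbitrary temperature \citep{huang}. Proposition~\ref{prop:balance} is an approximation result of this kind. Our cells are modeled on Macbeath regions and Hilbert-metric nets \citep{barany,abdelkader}, and the ellipsoids used to count them are suggested by the entropic barrier \citep{bubeck}. What we add is that such a count determines the statistical cost of local coverage, from above and from below.

\section{Methods}\label{sec:method}

Write $N=n+1$, with $n\ge2$. The conformity score $S(x,y)$ is fixed in advance, and we put $S_i=S(X_i,Y_i)$ and $Z_i=\hat\pi(X_i)$. Any fixed change of latent coordinates, such as a log-ratio transform, is absorbed into $\hat\pi$. We fix a level $\alpha\in(0,1)$, a bandwidth parameter $\gamma>0$, a penalty $\lambda\in(0,\infty]$ and a tolerance $\eps\in(0,1/2]$, and set
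\[
\sigma^2=\alpha(1-\alpha),\qquad L=\log(N/\eps)\ge1,\qquad D=\lceil12L\rceil .
\]

\subsection{Algorithm: CellCP}

\subsubsection{Cells for Kernel Approximation}

When $w$ is far from the data, only the sample points nearest to $w$ carry appreciable relative weight. We therefore compare each squared distance with the smallest one, and define
\begin{equation}\label{eq:a}
a_z(w)=L+\gamma\|z-w\|^2-\min_{j\in[N]}\gamma\|Z_j-w\|^2,\qquad a_i:=a_{Z_i}\ge L .
\end{equation}
Two indices $i,j$ are \emph{adjacent} if $a_j(w)/2\le a_i(w)\le2a_j(w)$ for all $w\in\bR^K$.

We scan the points $Z_1,\dots,Z_N$ in lexicographic order. The first unassigned index $c$ becomes an \emph{anchor}, and its \emph{cell} $I_c$ consists of all unassigned indices adjacent to $c$. We repeat until all indices are assigned, and let $J$ be the number of cells. Distinct anchors are not adjacent. Equal points fall in the same cell, so relabeling the sample only relabels the cells.

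Let $V\subset\bR^N$ be the span of the feature vectors
\begin{equation}\label{eq:features}
\Big(\One\{i\in I_c\}\,\psi(Z_i,Z_c)\,(Z_i-Z_c)^k\Big)_{i\in[N]},
\end{equation}
where $c$ is an anchor and $k$ is a multi-index of degree at most $D$. Then $\dim V\le\binom{D+K}{K}J$. The dual feasible set for these features is $\cU=[-\alpha,1-\alpha]^N\cap V^\perp$.

\begin{proposition}\label{prop:balance}
For any points $Z_1,\dots,Z_N$, every $\ups\in\cU$ satisfies
\begin{equation}\label{eq:balance}
\Big|\sum_{i\in[N]}\ups_i\psi(Z_i,w)\Big|\le\eps\sum_{i\in[N]}\psi(Z_i,w)\qquad\text{for all }w\in\bR^K .
\end{equation}
\end{proposition}

\subsubsection{Constructing Prediction Sets}

Let $\Psi=(\psi(Z_i,Z_j))_{i,j\in[N]}$. For an imputed test score $S$, let $\hat\ups(S)$ be the solution of least Euclidean norm of
\begin{equation}\label{eq:dual}
\max_{\ups\in\cU}\ \sum_{i\in[n]}S_i\ups_i+S\ups_N-\frac{1}{2\lambda N}\ups^\top\Psi\ups .
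\end{equation}
This is the dual of the regression in \citet{liu}, which minimizes the average pinball loss plus $\lambda/2$ times the squared RKHS norm, when \eqref{eq:features} is used as the unpenalized linear term. Following \citet{gibbs}, we draw an independent $U\sim\mathrm{Unif}(-\alpha,1-\alpha)$ and return
\begin{equation}\label{eq:set}
\hat C_{\rm cell}(X_N)=\{y:\hat\ups_N(S(X_N,y))<U\}.
\end{equation}
Adding the optimality inequalities at two scores gives $(S'-S)(\hat\ups_N(S')-\hat\ups_N(S))\ge0$. Hence \eqref{eq:set} is a sublevel set of the score.

\paragraph{Computational Complexity.}
The quadratic terms in $2a_j(w)-a_i(w)$ cancel, leaving a maximum of $N$ affine functions of $w$. Adjacency is thus decided by two linear programs with $K+1$ variables and $N$ constraints, and the partition needs at most $2NJ$ such programs. Problem \eqref{eq:dual} is a convex quadratic program. For $\lambda=\infty$ it is a linear program that separates over cells, and only the cell of the test point has to be solved.

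\begin{algorithm}[t]
\caption{CellCP}
\begin{algorithmic}
\STATE \textbf{Input:} calibration data, test covariate $X_N$, latent map $\hat\pi$, parameters $\alpha,\gamma,\lambda,\eps$
\STATE 1. Compute the embeddings $Z_1,\dots,Z_N$ and the scores $S_1,\dots,S_n$.
\STATE 2. Partition $[N]$ into cells using the functions \eqref{eq:a}.
\STATE 3. Form the features \eqref{eq:features} and draw $U\sim\mathrm{Unif}(-\alpha,1-\alpha)$.
\STATE \textbf{Output:} the prediction set \eqref{eq:set}
\end{algorithmic}
\end{algorithm}

\subsection{Coverage Under Covariate Shift}

\begin{assumption}\label{ass:exch}
The pairs $(X_i,Y_i)_{i\in[N]}$ are exchangeable, and $\hat\pi$ is either fixed or a symmetric function of $X_1,\dots,X_N$.
\end{assumption}

\begin{theorem}\label{thm:cover}
Under Assumption~\ref{ass:exch},
\[
\Big|\bP\big(Y_{n+1}\in\hat C_{\rm cell}(X_{n+1})\mid W'=w\big)-(1-\alpha)\Big|\le\eps\qquad\text{for every }w\in\bR^K .
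\]
\end{theorem}

If $\eps<\alpha$, running the method at level $\alpha-\eps$ puts the coverage in $[1-\alpha,1-\alpha+2\eps]$ at every center, so no neighborhood is undercovered. By integration over $w$, the theorem extends to every integrable tilt $\int\psi(\cdot,w)\mu(dw)$ with $\mu\ge0$. These include all Gaussian kernels with a smaller $\gamma$, and all integrable exponential tilts $e^{\theta\cdot z}$, however large $\theta$ is. One may also append an intercept or cluster indicators to \eqref{eq:features}. The theorem is unaffected, and the same proof gives exact marginal or cluster-conditional coverage, as in Theorem~2.6 of \citet{liu}.

\begin{remark}
Without the linear term, no choice of $\lambda>0$ gives a uniform guarantee. The fitted function is then bounded by a constant $H=H(\lambda,n)\ge1$, because the dual coefficients are bounded. Let $Z$ be uniform on $[0,1]$ and let the score be $2H\cdot\One\{Z>1-1/(2H)\}$, which has mean one. A score of $2H$ is never covered, and the law of $Z$ given $W'=w$ concentrates at $1$ as $w\to\infty$. Thus $\sup_w\Gap(w)=1-\alpha$.
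\end{remark}

\subsection{The Cost of Uniform Coverage}

We evaluate accuracy at a distribution with regular scores. The next assumption plays no role in coverage, and it leaves the law of $Z$ arbitrary.

\begin{assumption}\label{ass:score}
The pairs are i.i.d.\ from $P$ and $\hat\pi$ is fixed. Let $F(\cdot\mid x)$ be the conditional distribution function of the score, and let $q(x)$ be its $(1-\alpha)$-quantile. For constants $m,M>0$, every $F(\cdot\mid x)$ is $M$-Lipschitz, and $|F(S_1\mid X_1)-(1-\alpha)|\ge m|S_1-q(X_1)|$ almost surely.
\end{assumption}

For instance, the conditional density may lie between $m$ and $M$ on an interval and vanish elsewhere. The oracle set is $C^\circ(x)=\{y:S(x,y)\le q(x)\}$, and we define the \emph{cost} of $\hat C$ as
\[
R(\hat C)=\bE\Big[\,|S_N-q(X_N)|\;\One\{Y_N\in\hat C(X_N)\,\triangle\,C^\circ(X_N)\}\Big].
\]
For a sublevel set with cutoff $\hat q$, the cost lies between $1/(2M)$ and $1/(2m)$ times $\bE(F(\hat q\mid X_N)-(1-\alpha))^2$. It is then equivalent to the mean squared conditional coverage error of the realized set.

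A \emph{kernel mixture} is a function $g=\int\psi(\cdot,w)\mu(dw)$ with a given signed, locally finite measure $\mu$. We write $g_+=\int\psi(\cdot,w)|\mu|(dw)$ and require it to be finite. Constants are kernel mixtures, with $g_+=|g|$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:score}, for every kernel mixture $g$,
\[
R(\hat C_{\rm cell})\le\frac{3\sigma^2}{m}\binom{D+K}{K}\frac{\bE J}{N}+\frac{\eps}{\lambda}+4\eps\,\bE g_+(Z)+8M\,\bE\big(q(X)-g(Z)\big)^2 .
\]
\end{theorem}

We next show that the first term is unavoidable, apart from the factor $\binom{D+K}{K}=O(\log^K(N/\eps))$. A \emph{method} is any measurable, possibly randomized rule that maps the calibration data and $X_N$ to a set of labels. It need not be symmetric or use the score. It is \emph{$\eps$-valid} for a class of laws if $\sup_w|\Gap(w)|\le\eps$ under each of them. Let $R^*_{\rm ex}$ and $R^*_{\rm iid}$ be the infimal costs at $P$ among methods that are $\eps$-valid for all exchangeable laws and for all i.i.d.\ laws, respectively. By Theorem~\ref{thm:cover},
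\[
R^*_{\rm iid}\le R^*_{\rm ex}\le R(\hat C_{\rm cell}).
\]
We also define the \emph{kernel leverage} and its truncated mean,
\[
s(z)=\sup_{w\in\bR^K}\frac{\psi(z,w)^2}{\bE[\psi(Z,w)^2]}\ge1,\qquad \bar s_n=\bE\min\{1,s(Z)/n\}.
\]

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:score}, the following hold for every law of $Z$ and every $\gamma$.
\begin{itemize}
\item[(a)] If $\eps\le N^{-304K^3}$, then $\displaystyle R^*_{\rm ex}\ge\frac{\sigma^4}{40M}\,\frac{\bE J}{N}$.
\item[(b)] If $\eps\le(24(N+1))^{-2}$, then $\displaystyle R^*_{\rm iid}\ge\frac{\sigma^4}{40M}\,\bar s_n$.
\end{itemize}
\end{theorem}

Part (b) is also nearly attained when the latent density satisfies a shape condition.

\begin{assumption}\label{ass:shape}
The embedding $Z$ has a density between $\varphi_0/\kappa$ and $\kappa\varphi_0$, where $\kappa\ge1$ and $\varphi_0$ is a probability density such that $\varphi_0(z)e^{-\gamma\|z\|^2}$ is log-concave.
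\end{assumption}

At every bandwidth, this covers all log-concave densities and all densities bounded above and below on a convex body that supports them. It also covers positive smooth densities with $\nabla^2\log\varphi_0\preceq2\gamma I$, which may be multimodal or heavy-tailed.

\begin{theorem}\label{thm:cells}
For i.i.d.\ embeddings satisfying Assumption~\ref{ass:shape}, $\bE J/N\le C\,\bar s_n\log^2n$, where $C$ depends only on $K$ and $\kappa$.
\end{theorem}

Since $J\ge1$, the last three theorems combine as follows.

\begin{corollary}\label{cor:opt}
Let Assumption~\ref{ass:score} hold and let $\lambda\ge N\eps$. Suppose that $q(X)=g(Z)$ for a kernel mixture with $\bE g_+(Z)\le1/(N\eps)$. For every law of $Z$ and all $\eps\le N^{-304K^3}$,
\[
c\,\frac{\bE J}{N}\le R^*_{\rm ex}\le R(\hat C_{\rm cell})\le C\log^K(N/\eps)\,\frac{\bE J}{N}.
\]
Under Assumption~\ref{ass:shape}, for all $\eps\le(24(N+1))^{-2}$,
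\[
c\,\bar s_n\le R^*_{\rm iid}\le R(\hat C_{\rm cell})\le C\log^2(n)\log^K(N/\eps)\,\bar s_n .
\]
The constants depend only on $K,\alpha,m,M$ and, in the second display, $\kappa$.
\end{corollary}

\section{Examples}\label{sec:examples}

We now evaluate the cost for specific latent laws. Throughout this section Assumption~\ref{ass:score} holds and, unless stated otherwise, $q$ is a fixed constant. Constants may depend on $K,\alpha,m,M,q$ and on any parameter described as fixed. The symbol $\approx$ denotes equality up to constants and powers of $\log n$. All upper bounds are attained by CellCP with $\lambda=\infty$.

\paragraph{Dependence on the Latent Geometry.}
The interior of a bounded support contributes about $\gamma^{K/2}$ neighborhoods. A curved boundary contributes a further term, which is polynomial in $n$.

\begin{corollary}\label{cor:rates}
Fix $A>2$, and let $\gamma\ge1$ and $n^{-A}\le\eps\le(24(N+1))^{-2}$.
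\begin{itemize}
\item[(a)] If $Z$ is standard Gaussian or uniform on $[0,1]^K$, then $R^*_{\rm iid}\approx\min\{1,\gamma^{K/2}/n\}$.
\item[(b)] If $K\ge2$ and $Z$ is uniform on the unit ball, then $R^*_{\rm iid}\approx\min\{1,\gamma^{K/2}/n+n^{-2/(K+1)}\}$.
\end{itemize}
In case (b), the lower bound $R^*_{\rm iid}\ge c\,n^{-2/(K+1)}$ holds for all $\eps\le48^{-2}$.
\end{corollary}

Thus, on the ball with $\gamma$ fixed, a uniform gap of $n^{-A}$ costs only logarithmically more than a small constant gap.

The upper bounds extend to a varying quantile. Suppose that $q(X)=q_0(Z)$ with $q_0$ bounded and Lipschitz on $\bR^K$. Let $g$ be the convolution of $q_0$ with the centered Gaussian density of covariance $I/(2\gamma)$. Then $g_+\le\sup|q_0|$ and $(q_0-g)^2=O(1/\gamma)$. With $\gamma=n^{2/(K+2)}$, Theorem~\ref{thm:upper} bounds the cost by $n^{-2/(K+2)}$ up to logarithms for all three laws. CellCP therefore keeps the usual Lipschitz rate in mean square while guaranteeing a gap of $n^{-A}$.

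\paragraph{Dependence on the Tolerance.}
The exponent $K$ of $\log(1/\eps)$ in our upper bounds is sharp.

\begin{corollary}\label{cor:eps}
Let $Z$ be uniform on $[0,1]^K$ and fix $\gamma\ge1$. For all large $n$ and all $0<\eps\le n^{-4}$,
\[
c\min\Big\{1,\frac{\log^K(1/\eps)}{n}\Big\}\le R^*_{\rm iid}\le C(\log n)^{K+2}\,\frac{\log^K(1/\eps)}{n}.
\]
In particular, for $\eps=\exp(-n^b)$ with $b>0$, the optimal cost tends to zero if and only if $b<1/K$.
\end{corollary}

\paragraph{Embeddings on a Sphere.}
For some laws no informative method has a small uniform gap. If $K\ge2$ and $Z$ is uniform on the unit sphere, then $R^*_{\rm iid}\ge\sigma^4/(40M)$ for all $\eps\le48^{-2}$ (Appendix~\ref{app:examples}). In such cases one can keep the denominator of \eqref{eq:old} and still make its numerator superpolynomially small.

\begin{proposition}\label{prop:absolute}
Delete the minimum from \eqref{eq:a}, and append an intercept to \eqref{eq:features}. Under Assumption~\ref{ass:exch}, the resulting set satisfies $|\Gap(w)|\le\eps/(Np_\gamma(w))$ for all $w$. In the setting of this section, with $\gamma$ fixed and $\lambda\ge N\eps$, its cost is $O(\log^K(N/\eps)/N)$ for every law of $Z$ on a fixed bounded set.
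\end{proposition}

\section{Limitations and Future Directions}

(1) Our results are theoretical, and we report no experiments. The degree $D$ is large, the number of features per cell grows quickly with $K$, and the cells are recomputed for each test point. We do not claim the speed of SpeedCP. (2) The upper and lower bounds differ by logarithmic factors, and the exponent $304K^3$ has not been optimized. We do not know whether Theorem~\ref{thm:lower}(a) holds for $R^*_{\rm iid}$ under every latent law. (3) The cost analysis is specific to the Gaussian kernel. For another nonnegative kernel, Theorem~\ref{thm:cover} remains true with $\lambda=\infty$ if $\cU$ is replaced by all vectors of $[-\alpha,1-\alpha]^N$ that satisfy \eqref{eq:balance}, but we have not determined the cost. (4) As in \citet{liu}, coverage is averaged over the calibration data and refers to the estimated embedding.

\appendix
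\section*{Appendix}

\section{Notation}

We write $[t]_+=\max(t,0)$ and $\bX=(X_1,\dots,X_N)$. The pinball loss is
\[
\ell(t)=(1-\alpha)[t]_++\alpha[-t]_+=\max_{\ups\in[-\alpha,1-\alpha]}\ups t.
\]
Positive constants $c,C$ may change from line to line. Under Assumption~\ref{ass:score}, put
\[
e_i=S_i-q(X_i),\qquad \xi_i=\One\{e_i>0\}-\alpha .
\]
Given $\bX$, the $\xi_i$ are independent with mean zero, variance $\sigma^2$ and $\bE|\xi_i|=2\sigma^2$. For $t\ge0$ and $\delta\in[0,1]$,
\begin{equation}\label{eq:margin}
t\delta\le|e_i|\delta+[t-|e_i|]_+,\qquad \bE\big[[t-|e_i|]_+\mid\bX\big]\le Mt^2 .
\end{equation}
The second inequality holds because $e_i$ has conditional density at most $M$.

\section{Coverage of CellCP}

\subsection{Proof of Proposition~\ref{prop:balance}}

Fix $w$ and abbreviate $a_i=a_i(w)$. Let
\[
\omega_i=e^{L-a_i}=\psi(Z_i,w)/\max_j\psi(Z_j,w)\le1.
\]
We construct $v\in V$ with $|\omega_i-v_i|\le e^{-L}=\eps/N$ for all $i$. This suffices, because then
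\[
|\ups\cdot\omega|=|\ups\cdot(\omega-v)|\le\eps\le\eps\sum_i\omega_i\qquad\text{for }\ups\in\cU.
\]

Consider a cell $I_c$. If $a_c>4L$, then $a_i>2L$ for all $i\in I_c$, and we take $v_i=0$ on the cell.

Now suppose that $a_c\le4L$. For $i\in I_c$, put $u_i=Z_i-Z_c$ and $t_i=2\gamma(w-Z_c)\cdot u_i$. Adjacency, evaluated at the point $Z_c$, gives $L+\gamma\|u_i\|^2\le2L$. Since $t_i=a_c-a_i+\gamma\|u_i\|^2$ and $a_c/2\le a_i\le2a_c$, we have $|t_i|\le4L$. In the identity
\[
\omega_i=e^{L-a_c}\,\psi(Z_i,Z_c)\,e^{t_i},
\]
replace $e^{t_i}$ by its Taylor polynomial of degree $D$, and call the result $v_i$. On $I_c$ this is a linear combination of the features \eqref{eq:features}. Both $e^{L-a_c}\psi(Z_i,Z_c)$ and $\omega_i$ are at most one, so the Lagrange remainder gives
\[
|\omega_i-v_i|\le\frac{(4L)^{D+1}}{(D+1)!}\le\Big(\frac{4eL}{D+1}\Big)^{D+1}\le(e/3)^{12L}\le e^{-L}.
\]
\hfill$\square$

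\subsection{Proof of Theorem~\ref{thm:cover}}

Let $\hat\ups=\hat\ups(S_N)$ be the solution at the true score. The solution set of \eqref{eq:dual} is convex and compact, so its element of least norm is unique. Hence permuting the $N$ pairs permutes the coordinates of $\hat\ups$, and the pairs $(Z_i,\hat\ups_i)$ are exchangeable. Given the data, $Y_N$ is not covered with probability $\bP(U\le\hat\ups_N\mid\hat\ups_N)=\alpha+\hat\ups_N$. Therefore
\[
p_\gamma(w)\,\Gap(w)=\bE[\psi(Z_N,w)\hat\ups_N]=\bE\Big[\frac1N\sum_i\psi(Z_i,w)\hat\ups_i\Big].
\]
By Proposition~\ref{prop:balance}, the right side is at most $\eps p_\gamma(w)$ in absolute value. \hfill$\square$

\section{Proofs of the Cost Bounds}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first bound the cost of $d$ linear constraints, with no condition on the design. The argument counts zero residuals, which play the role of degrees of freedom in quantile regression \citep{li}.

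\begin{lemma}\label{lem:subspace}
Let $\eta_1,\dots,\eta_N$ be i.i.d.\ uniform on $[\alpha-1,\alpha]$, and put $\xi_i=\One\{\eta_i>0\}-\alpha$. If $V\subset\bR^N$ is a fixed subspace of dimension $d$ and $\cU=[-\alpha,1-\alpha]^N\cap V^\perp$, then
\[
\bE\min_{\ups\in\cU}\sum_i|\eta_i|\,|\xi_i-\ups_i|\le\sigma^2d .
\]
\end{lemma}

\begin{proof}
For $\ups_i\in[-\alpha,1-\alpha]$ we have $|\eta_i||\xi_i-\ups_i|=\ell(\eta_i)-\eta_i\ups_i$. Also $\bE\ell(\eta_i)=\sigma^2/2$. By linear programming duality, it suffices to show that
\begin{equation}\label{eq:fit}
\bE\min_{v\in V}\sum_i\ell(\eta_i-v_i)\ge\sigma^2(N/2-d).
\end{equation}

For $\tau>0$, let $\hat v$ be the unique minimizer over $V$ of $\sum_i\ell(\eta_i-v_i)+\tau\|v\|^2$. Fix $i$ and condition on $\eta_{-i}$. We claim that $\hat v_i$ is the projection of $\eta_i$ onto an interval $[a,b]$ that depends only on $\eta_{-i}$. If all vectors of $V$ vanish at $i$, take $a=b=0$. Otherwise $\hat v_i$ minimizes $\Gamma(t)+\ell(\eta_i-t)$, where
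\[
\Gamma(t)=\min\Big\{\sum_{j\ne i}\ell(\eta_j-v_j)+\tau\|v\|^2:v\in V,\ v_i=t\Big\}
\]
is strongly convex. Let $a$ minimize $\Gamma(t)+\alpha t$, and let $b\ge a$ minimize $\Gamma(t)-(1-\alpha)t$. The subgradient condition shows that $\hat v_i$ equals $a$ if $\eta_i<a$, equals $b$ if $\eta_i>b$, and equals $\eta_i$ otherwise. This proves the claim.

Put $x=\bP(\eta_i>b\mid\eta_{-i})$ and $y=\bP(\eta_i<a\mid\eta_{-i})$. Since $\eta_i$ has density at most one, and by Cauchy--Schwarz,
\[
\bE[\ell(\eta_i-\hat v_i)\mid\eta_{-i}]\ge\frac{(1-\alpha)x^2+\alpha y^2}{2}\ge\frac{\sigma^2(x+y)^2}{2}\ge\sigma^2\Big(\frac12-\bP(\eta_i=\hat v_i\mid\eta_{-i})\Big).
\]
The projection of $V$ onto any $d+1$ coordinates is Lebesgue null. So almost surely at most $d$ indices satisfy $\eta_i=\hat v_i$. Summing over $i$ gives $\bE\sum_i\ell(\eta_i-\hat v_i)\ge\sigma^2(N/2-d)$. As $\tau\downarrow0$, the sum converges to the minimum in \eqref{eq:fit}, and it is bounded by $\sum_i\ell(\eta_i)$. Dominated convergence completes the proof.
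\end{proof}

To prove the theorem, we may assume that its right side is finite. For $\ups\in\cU$, define
\[
\cL(\ups)=\frac1N\sum_i|e_i||\xi_i-\ups_i|=\frac1N\sum_ie_i(\xi_i-\ups_i).
\]
Given the data, $Y_N$ lies in $\hat C_{\rm cell}\triangle C^\circ$ with probability $|\xi_N-\hat\ups_N|$. Hence $R(\hat C_{\rm cell})=\bE\cL(\hat\ups)$, which is finite because $|e_i|\le1/m$.

Given $\bX$, the variables $\eta_i=F(S_i\mid X_i)-(1-\alpha)$ are i.i.d.\ uniform on $[\alpha-1,\alpha]$. Almost surely $\eta_i$ has the sign of $e_i$, and $|e_i|\le|\eta_i|/m$. Let $\ups'\in\cU$ be the minimizer of least norm in Lemma~\ref{lem:subspace}. Since $V$ depends only on $\bX$,
\begin{equation}\label{eq:comparator}
\bE\cL(\ups')\le\frac{\sigma^2\,\bE\dim V}{mN}.
\end{equation}

Apply \eqref{eq:balance} at $w=Z_1,\dots,Z_N$ to get $\ups'^\top\Psi\ups'\le\eps N^2$. As $\Psi\succeq0$, the optimality of $\hat\ups$ yields $N^{-1}\sum_iS_i(\ups'_i-\hat\ups_i)\le\eps/(2\lambda)$. Integrating \eqref{eq:balance} against $|\mu|$ gives $|\sum_ig(Z_i)\ups_i|\le\eps\sum_ig_+(Z_i)$ for all $\ups\in\cU$. With $\zeta_i=q(X_i)-g(Z_i)$, we obtain
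\begin{align*}
\cL(\hat\ups)-\cL(\ups')&=\frac1N\sum_iS_i(\ups'_i-\hat\ups_i)+\frac1N\sum_i\big(g(Z_i)+\zeta_i\big)(\hat\ups_i-\ups'_i)\\
&\le\frac{\eps}{2\lambda}+\frac{2\eps}{N}\sum_ig_+(Z_i)+\frac1N\sum_i|\zeta_i|\big(|\xi_i-\hat\ups_i|+|\xi_i-\ups_i'|\big).
\end{align*}
By \eqref{eq:margin} with $t=2|\zeta_i|$, the last term has expectation at most $\frac12\bE\cL(\hat\ups)+\frac12\bE\cL(\ups')+4M\bE\zeta_1^2$. Rearranging,
\[
\bE\cL(\hat\ups)\le3\bE\cL(\ups')+\eps/\lambda+4\eps\bE g_+(Z)+8M\bE\zeta_1^2 .
\]
Now use \eqref{eq:comparator} and $\dim V\le\binom{D+K}{K}J$. \hfill$\square$

\subsection{An Information Inequality}

Consider an arbitrary method with cost $R$. For a data set of $N$ pairs, run the method with pair $i$ as the test point and the other pairs in uniformly random order. Let $\alpha+\ups_i$ be the probability that $Y_i$ is not covered. The vector $\ups\in[-\alpha,1-\alpha]^N$ is a permutation equivariant function of the data. Under any exchangeable law,
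\begin{equation}\label{eq:sym}
p_\gamma(w)\Gap(w)=\bE[\psi(Z_N,w)\ups_N]=\bE\Big[\frac1N\sum_i\psi(Z_i,w)\ups_i\Big].
\end{equation}
Under $P$, we have $R=\bE|e_i||\xi_i-\ups_i|$ for each $i$. Define the $N\times N$ matrix
\[
A_{ij}=\bE[(\xi_i-\ups_i)\xi_j\mid\bX].
\]
It measures how the decision at point $i$ reacts to the label at point $j$. Conditional expectations are taken as integrals against $P_{Y\mid X}$ and $P$, so they are defined at all covariate values. Identifying a function $f$ with the vector $(f(Z_i))_i$, we have
\begin{equation}\label{eq:response}
\bE\Big[\xi_j\sum_if(Z_i)\ups_i\Bigm|\bX\Big]=\sigma^2f(Z_j)-(A^\top f)_j ,
\end{equation}
even if $f$ depends on $\bX$. Validity will force the left side to be small, and hence $A$ to be large. The following inequality of Cram\'er--Rao type converts this into a cost.

\begin{lemma}\label{lem:info}
$\bE\sum_{i,j}A_{ij}^2\le5MNR$.
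\end{lemma}

\begin{proof}
Let $\Delta_i=\bE[|\xi_i-\ups_i|\mid\bX,Y_{-i}]$. Apply \eqref{eq:margin} conditionally on $(\bX,Y_{-i})$, with $t=\Delta_i/(2M)$. This gives $\bE\Delta_i^2\le4MR$. The diagonal entry satisfies $A_{ii}^2\le\bE[\Delta_i^2\mid\bX]$. For $j\ne i$, we may replace $\xi_i-\ups_i$ in $A_{ij}$ by its conditional mean given $(\bX,Y_{-i})$, which is at most $\Delta_i$ in absolute value. The variables $\xi_j/\sigma$ are orthonormal given $\bX$, so Bessel's inequality gives $\sum_{j\ne i}A_{ij}^2\le\sigma^2\bE[\Delta_i^2\mid\bX]$. Sum over $i$ and use $\sigma^2\le1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

For an anchor $c$, let
\[
\cN_c=\{i\in[N]:|a_i(w)-a_c(w)|\le a_c(w)/3\text{ for all }w\}.
\]
These sets are disjoint. Indeed, a common element of $\cN_c$ and $\cN_{c'}$ would give $\frac23a_c\le\frac43a_{c'}$ and $\frac23a_{c'}\le\frac43a_c$, so $c$ and $c'$ would be adjacent. The main step is to isolate each $\cN_c$ by a signed combination of kernels with only polynomial cancellation, however the points are arranged.

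\begin{lemma}\label{lem:local}
Suppose that $L\ge150K^3\log N$. For each anchor $c$ there is a finite kernel mixture $f$ such that
\[
f(Z_c)=1,\qquad\sum_{i\notin\cN_c}f(Z_i)^2\le1,\qquad\max_{i\in[N]}f_+(Z_i)\le N^{300K^3}.
\]
\end{lemma}

\begin{proof}
Translate and rescale so that $Z_c=0$ and $\gamma=1$. In terms of $b=2w$,
\[
a_c=L+\max_j\big(b\cdot Z_j-\|Z_j\|^2\big),\qquad a_i=a_c+\|Z_i\|^2-b\cdot Z_i .
\]

\emph{Step 1: at most $K$ directions detect all points outside $\cN_c$.}
Let
\[
T=\{b\in\bR^K:b\cdot Z_j\le L+\|Z_j\|^2\text{ for all }j\}.
\]
This set contains the ball of radius $2\sqrt L$ about the origin. For any $b$, it also contains $tb$ with $t=L/a_c\le1$, because
\[
tb\cdot Z_j-\|Z_j\|^2\le t(b\cdot Z_j-\|Z_j\|^2)\le L.
\]
Suppose that $|b\cdot Z_i|\le L/4$ for all $b\in T$. The first property gives $\|Z_i\|^2\le L/64$, and the second gives $|b\cdot Z_i|\le a_c/4$ for all $b\in\bR^K$. Thus $i\in\cN_c$.

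Consequently, for each $i\notin\cN_c$ there is $b^{(i)}\in T$ with $|b^{(i)}\cdot Z_i|>L/4$. From these finitely many vectors choose a basis $b_1,\dots,b_d$ of their span with maximal volume, where $0\le d\le K$. This is a barycentric spanner \citep{awerbuch}: by Cramer's rule, each $b^{(i)}$ has coordinates in $[-1,1]$ in this basis. Hence
\begin{equation}\label{eq:detect}
\max_{k\le d}|b_k\cdot Z_i|>L/(4K)\qquad\text{for all }i\notin\cN_c .
\end{equation}

\emph{Step 2: the mixture.}
Let $r=\lceil145K^2\log N\rceil\le150K^2\log N$, so that $Kr\le L$. Define
\[
h(x)=2e^{x/4}-e^{x/2}=1-(e^{x/4}-1)^2,\qquad f(z)=e^{-\|z\|^2}\prod_{k\le d}h(b_k\cdot z/L)^r .
\]
Then $f(0)=1$. Each function $e^{-\|z\|^2+\theta\cdot z}$ is a positive multiple of $\psi(z,\theta/2)$. Expanding the product therefore shows that $f$ is a finite kernel mixture. It also shows that $f_+$ is bounded by the same expression with $h$ replaced by $h_+(x)=2e^{x/4}+e^{x/2}$.

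Fix a sample point $Z_i$, and put $x_k=b_k\cdot Z_i/L$. Since $b_k\in T$, we have $\|Z_i\|^2\ge L[x_k-1]_+$ for each $k$. Hence $\|Z_i\|^2\ge r\sum_k[x_k-1]_+$, and
\[
|f(Z_i)|\le\prod_k\Big(|h(x_k)|e^{-[x_k-1]_+}\Big)^r,\qquad f_+(Z_i)\le\prod_k\Big(h_+(x_k)e^{-[x_k-1]_+}\Big)^r .
\]
The function $h_+(x)e^{-[x-1]_+}$ is largest at $x=1$, where it is below $e^2$. Thus $f_+(Z_i)\le e^{2Kr}\le N^{300K^3}$.

The function $|h(x)|e^{-[x-1]_+}$ is at most $1-(e^{x/4}-1)^2$ for $x\le4\log2$, and at most $e^{1-x/2}\le e/4$ for larger $x$. So it never exceeds one. If $|x|\ge1/(4K)$, then $|e^{x/4}-1|\ge1/(17K)$, and the function is at most $1-1/(289K^2)$. By \eqref{eq:detect}, every $i\notin\cN_c$ satisfies $f(Z_i)^2\le\exp(-2r/(289K^2))\le1/N$.
\end{proof}

Now let the method be $\eps$-valid for all exchangeable laws, with $\eps\le N^{-304K^3}$. Apply \eqref{eq:sym} to a uniformly random ordering of a fixed data set. This shows that $\ups$ satisfies \eqref{eq:balance} on every data set.

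Condition on $\bX$, fix an anchor $c$, and take $f$ from Lemma~\ref{lem:local}. Then
\[
\Big|\sum_if(Z_i)\ups_i\Big|\le\eps\sum_if_+(Z_i)\le N^{-3}.
\]
By \eqref{eq:response}, each coordinate of $\sigma^2f-A^\top f$ is at most $2\sigma^2N^{-3}$ in absolute value. So this vector has norm at most $\sigma^2/2$. Write $\|\cdot\|_c$ for the Euclidean norm over the coordinates in $\cN_c$. The lemma gives $\|f\|_c\ge1$ and $\|f\|^2\le2\|f\|_c^2$. By Cauchy--Schwarz,
\[
\frac{\sigma^4}{4}\|f\|_c^2\le\|A^\top f\|_c^2\le2\|f\|_c^2\sum_{j\in\cN_c}\sum_iA_{ij}^2 .
\]
The sets $\cN_c$ are disjoint, so $\sum_{i,j}A_{ij}^2\ge\sigma^4J/8$. Take expectations and apply Lemma~\ref{lem:info}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

A method that is valid only for i.i.d.\ data need not satisfy \eqref{eq:balance}. We instead perturb $P$ at one covariate value. Let $\rho(x)=\bE[\sum_iA_{i1}^2\mid X_1=x]$. By symmetry and Lemma~\ref{lem:info},
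\begin{equation}\label{eq:rho}
R\ge\bE\rho(X)/(5M).
\end{equation}

\begin{lemma}\label{lem:iid}
Let the method be $\eps$-valid for all i.i.d.\ laws. Fix $x$ and put $z=\hat\pi(x)$. Let $f$ be a finite kernel mixture with $f(z)\ne0$ and
\begin{equation}\label{eq:admissible}
24\sqrt\eps\,\big(f_+(z)+N\bE f_+(Z)\big)\le|f(z)| .
\end{equation}
Then
\[
\rho(x)\ge\frac{\sigma^4}{8}\min\Big\{1,\frac{f(z)^2}{n\bE[f(Z)^2]}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda=f_+(z)+N\bE f_+(Z)$. Let $Q^+$ and $Q^-$ be the laws under which $X=x$ and $Y$ follows $P_{Y\mid X=x}$ conditioned on $S(x,Y)>q(x)$ and on $S(x,Y)\le q(x)$, respectively. For $Q\in\{Q^+,Q^-\}$, put
\[
P_t=(1-t)P+tQ,\qquad G(t)=\int f(Z_N)\ups_N\,dP_t^{\otimes N}.
\]
For $0\le t\le1/N$, we have $\int f_+\,dP_t\le\Lambda/N$. Validity under $P_t$ and \eqref{eq:sym} then give $|G(t)|\le\eps\Lambda/N$.

The function $G$ is a polynomial. Its second derivative is a sum over ordered pairs $i\ne j$ of the same integral, with factors $i$ and $j$ replaced by $Q-P$. The integrand is bounded by $f_+(Z_N)$. At most $N^2$ pairs avoid the index $N$, and each contributes at most $4\Lambda/N$. At most $2N$ pairs contain it, and each contributes at most $2(f_+(z)+\bE f_+(Z))\le2\Lambda$. Hence $|G''|\le8N\Lambda$ on $[0,1/N]$. Taylor's formula at $t=\sqrt\eps/N$ gives
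\[
|G'(0)|\le\frac{2\eps\Lambda}{Nt}+4N\Lambda t=6\sqrt\eps\,\Lambda .
\]

We may replace the integrand of $G$ by the symmetric function $N^{-1}\sum_if(Z_i)\ups_i$. Moreover, $Q^+-Q^-$ has density $\xi/\sigma^2$ with respect to the conditional law of $(X,Y)$ given $X=x$. Writing $G_\pm$ for the two choices of $Q$ and using \eqref{eq:response},
\[
\sigma^2\big(G_+'(0)-G_-'(0)\big)=\bE\Big[\xi_1\sum_if(Z_i)\ups_i\Bigm|X_1=x\Big]=\sigma^2f(z)-\bE\big[(A^\top f)_1\mid X_1=x\big].
\]
The left side is at most $12\sigma^2\sqrt\eps\Lambda\le\sigma^2|f(z)|/2$ in absolute value. By Cauchy--Schwarz,
\[
\sigma^4f(z)^2/4\le\big(f(z)^2+n\bE[f(Z)^2]\big)\rho(x),
\]
which implies the claim.
\end{proof}

The supremum defining $s(z)$ may be restricted to those $w$ with $\psi(z,w)^2\ge\bE[\psi(Z,w)^2]$, since $w=z$ is one of them. For such $w$, the function $f=f_+=\psi(\cdot,w)$ has $\bE f(Z)\le f(z)$. It therefore satisfies \eqref{eq:admissible} when $\eps\le(24(N+1))^{-2}$. So $\rho(x)\ge(\sigma^4/8)\min\{1,s(z)/n\}$, and \eqref{eq:rho} completes the proof. \hfill$\square$

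\subsection{Proof of Theorem~\ref{thm:cells}}

We use three published facts.
\begin{itemize}
\item[(F1)] A probability density equal to $e^{-\|u\|^2}$ times a log-concave function has covariance at most $I/2$ \citep{brascamp}.
\item[(F2)] A log-concave density on $\bR^K$ with mean zero and identity covariance is at least $c_K>0$ on the ball of radius $1/9$ about the origin \citep[Theorem~5.14]{lovasz}.
\item[(F3)] With probability at least $1-1/N$, an i.i.d.\ sample of size $N$ meets every ellipsoid of probability at least $C_K(\log N)/N$. This is the $\epsilon$-net theorem \citep{haussler}, applied to ellipsoids, whose VC dimension is $O(K^2)$.
\end{itemize}

Rescale so that $\gamma=1$. Constants below depend only on $K$ and $\kappa$. Let $P_0$ be the law with density $\varphi_0$, and let $s_0$ be its kernel leverage. Then $s_0\le\kappa s$, so
\begin{equation}\label{eq:s0}
\int\min\{s_0,n\}\,dP_0\le\kappa^2n\bar s_n .
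\end{equation}

\emph{Step 1: an ellipsoid around each point.}
Let $z$ be an interior point of the convex support of $P_0$, with $s_0(z)\le n$. Substituting $\theta=4(w-z)$ gives
\[
\frac1{s_0(z)}=\inf_{\theta\in\bR^K}\int e^{\theta\cdot u-2\|u\|^2}\varphi_0(z+u)\,du .
\]
The integral is smooth in $\theta$. It tends to infinity with $\|\theta\|$ because $z$ is interior. Fix a minimizer $\theta$, and define the probability measure $\nu$ by
\[
\frac{d\nu}{dP_0}(z+u)=s_0(z)\,e^{\theta\cdot u-2\|u\|^2}.
\]
This ratio is a normalized squared kernel, so $d\nu/dP_0\le s_0$ everywhere. The first-order condition says that $\nu$ has mean $z$. By Assumption~\ref{ass:shape} and (F1), $\nu$ is log-concave with covariance $\Sigma\preceq I/2$.

Put $v=\Sigma^{-1/2}u$ and $\beta=\Sigma^{1/2}\theta$. By (F2), the density of $v$ under $\nu$ is at least $c$ on $\{\|v\|\le1/9\}$. Integrating over the part of this ball where $-\beta\cdot v\ge\|\beta\|/18$ gives
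\[
c\,e^{\|\beta\|/18}\le\int e^{-\theta\cdot u}\,d\nu\le s_0(z)\le n.
\]
Hence $\|\beta\|\le C\log n$. Define the centered ellipsoid
\[
B_z=\{u:81\,u^\top\Sigma^{-1}u+(\theta\cdot u)^2\le1\}.
\]
On $B_z$ we have $\|u\|^2\le1/2$, and on $z+B_z$ we have $d\nu/dP_0\le e\,s_0(z)\le en$. In the coordinates $v$, the ellipsoid lies in the ball of radius $1/9$ and has volume $c(1+\|\beta\|^2/81)^{-1/2}$. So every translate $E$ of $B_z/12$ that is contained in $z+B_z$ has $\nu(E)\ge c/\log n$. The two bounds on $d\nu/dP_0$ now yield
\begin{equation}\label{eq:mass}
\bP(Z\in E)\ge\frac{c}{s_0(z)\log n},\qquad\int_E\min\{s_0,n\}\,dP_0\ge\frac{c}{\log n}.
\end{equation}

\emph{Step 2: the functions $a_z$ vary little on these ellipsoids.}
Call $z$ \emph{deep} if it is interior and $s_0(z)\le c_1n/\log^2n$. We choose the constant $c_1\le\log^22$ so small that, for deep $z$, the first bound in \eqref{eq:mass} exceeds the threshold in (F3). Assume the event in (F3).

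Fix a deep $z$ and any $w$. With $b=2(w-z)$,
\[
a_{z+u}(w)=a_z(w)+\|u\|^2-b\cdot u .
\]
Let $H=\max_{u\in B_z}b\cdot u$ be attained at $u^*$. The set $z+\frac{11}{12}u^*+B_z/12$ lies in $z+B_z$, so it contains a sample point $z+u$. This point has $b\cdot u\ge H/2$ and $a_{z+u}(w)\ge L\ge1$. It follows that $a_z(w)\ge(1+H)/2$. Consequently, for all $u\in B_z/12$,
\[
|a_{z+u}(w)-a_z(w)|\le(1+H)/12\le a_z(w)/6 .
\]
Write $E_z=z+B_z/12$. If $z$ and $z'$ are deep and $E_z\cap E_{z'}\neq\emptyset$, we conclude that $a_z\le\frac75a_{z'}$ on $\bR^K$.

\emph{Step 3: counting anchors.}
Take a maximal family of disjoint sets $E_z$ with $z$ deep. By \eqref{eq:s0} and \eqref{eq:mass}, it has at most $Cn\bar s_n\log n$ members. For each deep sample point $Z_i$, the set $E_{Z_i}$ meets a member of the family. Two deep sample points whose sets meet the same member are adjacent, because $(7/5)^2<2$. Anchors are not adjacent, so at most $Cn\bar s_n\log n$ anchors are deep.

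The boundary of the support is a null set. By Markov's inequality and \eqref{eq:s0}, the expected number of sample points that are not deep is at most $CN\bar s_n\log^2n$. Finally, the failure of the event in (F3) contributes at most $1\le n\bar s_n$ to $\bE J$. \hfill$\square$

\subsection{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\paragraph{Proof of Corollary~\ref{cor:rates}.}
All three laws are log-concave. By Theorem~\ref{thm:upper} with $g=q$, Theorem~\ref{thm:lower}(b) and Theorem~\ref{thm:cells}, it suffices to evaluate $\bar s_n$. The densities are bounded, so the choice $w=z$ gives $s(z)\ge c\gamma^{K/2}$ in each case.

For the Gaussian law, direct integration gives $s(z)=(1+4\gamma)^{K/2}e^{\|z\|^2/2}$. Splitting the expectation at $\|z\|^2=C\log n$ gives $\bar s_n\le C(\gamma\log n)^{K/2}/n$.

For the uniform laws, we use the identity
\begin{equation}\label{eq:ratio}
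\psi(z+u,w)/\psi(z,w)=\exp\big(2\gamma(w-z)\cdot u-\gamma\|u\|^2\big).
\end{equation}
Suppose that $E=-E$, that $z+E$ lies in the support, and that $\gamma\|u\|^2\le C$ on $E$. Pairing $u$ with $-u$ in \eqref{eq:ratio} shows that $s(z)\le C/\mathrm{vol}(E)$.

On the cube, let $\delta_k=\min(z_k,1-z_k)$, and take for $E$ the box with half-widths $\min(\delta_k,\gamma^{-1/2})$. Then $s(z)\le C\prod_k(\sqrt\gamma+1/\delta_k)$. Each factor is at least one, so it may be truncated at $n$ when bounding $\min\{s,n\}$. This gives
\begin{equation}\label{eq:cube}
\bar s_n\le C(\sqrt\gamma+\log n)^K/n .
\end{equation}

On the ball, let $\delta=1-\|z\|$. Take for $E$ the cylinder with radial half-length $\min(\delta/4,\gamma^{-1/2})$ and tangential radius $\min(\sqrt\delta/2,\gamma^{-1/2})$. Then
\[
s(z)\le C(\sqrt\gamma+\delta^{-1})(\sqrt\gamma+\delta^{-1/2})^{K-1}.
\]
The region $\delta\ge1/\gamma$ contributes at most $C\gamma^{K/2}/n$ to $\bar s_n$. The remaining region contributes at most
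\[
C\int_0^1\min\{1,\delta^{-(K+1)/2}/n\}\,d\delta\le Cn^{-2/(K+1)}.
\]

For the matching lower bound, let $\hat z=z/\|z\|$ and $f=\psi(\cdot,z+\hat z/(2\gamma\delta))$. By \eqref{eq:ratio}, $f(Z)/f(z)\le\exp(1-t/\delta)$, where $t=1-\hat z\cdot Z$ has density at most $Ct^{(K-1)/2}$. The first two moments of $f(Z)/f(z)$ are therefore at most $C\delta^{(K+1)/2}$. If $\delta\le cn^{-2/(K+1)}$, it follows that
\begin{equation}\label{eq:exposed}
N\bE f(Z)\le f(z),\qquad n\bE[f(Z)^2]\le f(z)^2 .
\end{equation}
For $\eps\le48^{-2}$, Lemma~\ref{lem:iid} then gives $\rho\ge\sigma^4/8$ on a shell of probability at least $cn^{-2/(K+1)}$. Now apply \eqref{eq:rho}. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:eps}.}
The upper bound follows from Theorems~\ref{thm:upper} and~\ref{thm:cells} and from \eqref{eq:cube}.

For odd $r$, let $H_r(u)=\sin(r\arcsin u)/(ru)$. Up to sign, this is the $r$th Chebyshev polynomial divided by $ru$. It is thus a polynomial, and by the Chebyshev recurrence its absolute coefficients sum to at most $3^r$. Also $H_r(0)=1$, and $|H_r(u)|\le\min\{1,1/(r|u|)\}$ on $[-1,1]$. For $z$ in the cube, define
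\[
f(z')=\psi(z',0)\prod_{k=1}^KH_r\Big(\frac{e^{z'_k}-e^{z_k}}{6}\Big).
\]
Expanding in powers of the $e^{z'_k}$ shows that $f$ is a finite kernel mixture. Since $2e<6$, we have $f_+\le3^{rK}$ on the cube. Moreover $f(z)\ge e^{-\gamma K}$. The bound $|e^{z'_k}-e^{z_k}|\ge|z'_k-z_k|$ gives $\bE[f(Z)^2]\le Cr^{-K}$.

Let $r$ be the largest odd integer with $3^{rK}\le\eps^{-1/8}$. For large $n$, it exists and satisfies $r\ge c\log(1/\eps)$. Since $\eps\le n^{-4}$, the left side of \eqref{eq:admissible} is at most $48\eps^{1/8}$, so that condition holds for large $n$. Lemma~\ref{lem:iid} and \eqref{eq:rho} give $R\ge c\min\{1,r^K/n\}$. \hfill$\square$

\paragraph{The Sphere.}
For $\|z\|=1$ and $f=\psi(\cdot,tz)$, we have $f(Z)/f(z)=\exp(-2\gamma t(1-z\cdot Z))$. This ratio is at most one and tends to zero almost surely as $t\to\infty$. So \eqref{eq:exposed} holds for large $t$. Lemma~\ref{lem:iid} gives $\rho(X)\ge\sigma^4/8$ almost surely, and \eqref{eq:rho} gives the stated bound. \hfill$\square$

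\paragraph{Proof of Proposition~\ref{prop:absolute}.}
Now $a_i(w)=L+\gamma\|Z_i-w\|^2$. The proof of Proposition~\ref{prop:balance} applies with $\omega_i=e^{L-a_i}=\psi(Z_i,w)$, and it gives $|\sum_i\ups_i\psi(Z_i,w)|\le\eps$. The proof of Theorem~\ref{thm:cover} then gives the bound on the gap.

If $\gamma\|Z_i-Z_j\|^2\le L/9$, then $a_i\le a_j+\frac23\sqrt{La_j}+L/9\le2a_j$, and likewise with $i$ and $j$ exchanged. Distinct anchors are therefore more than $1/(3\sqrt\gamma)$ apart, and $J=O(1)$ on a bounded set. The intercept gives $\sum_i\ups_i=0$ on $\cU$. Since $q$ is constant, the proof of Theorem~\ref{thm:upper} reduces to $\cL(\hat\ups)\le\cL(\ups')+\eps/(2\lambda)$. We conclude by \eqref{eq:comparator}, with $\dim V=O(L^K)$. \hfill$\square$

\end{document}
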